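# Landmarks Versus Accuracy in Recovering Geodesic Distances on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark Isomap computes only $n$ rows of the matrix of geodesic distances. We determine how much of the full matrix these rows retain when the manifold is curved. Suppose the rows are accurate to $\epsilon$ and the data are $\epsilon^{1/\beta}$-dense in an unknown closed $d$-manifold, with bounds on its diameter, injectivity radius, curvature and $\beta-2$ derivatives of curvature ($d,\beta\ge2$). For small $\epsilon$ and all $n$ above a constant, the optimal worst-case error in recovering every distance has order

$$\epsilon+\big(\epsilon\, n^{-1/(d-1)}\big)^{\beta/(\beta+1)}.$$

Thus order $\epsilon^{-(d-1)/\beta}$ landmarks are necessary and sufficient for error $O(\epsilon)$. Landmarks drawn at random from evenly spread data obey the same law with $n/\log n$ in place of $n$. These bounds count rows, not running time.

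## 1 Introduction

Isomap [1] estimates the geodesic distances between all pairs of $N$ data points. De Silva and Tenenbaum [2] introduced L-Isomap, which computes only the distances to $n\ll N$ landmarks. If the manifold is isometric to a convex region of $\mathbf R^d$, then $d+1$ landmarks in general position determine all other distances by trilateration. Arias-Castro, Javanmard and Pelletier [3] proved perturbation bounds for this procedure. On a manifold of unknown curvature, trilateration is unavailable. We ask how many landmarks are then needed, and where they should go.

The closest earlier work is in inverse problems. A manifold is determined by the distances to its boundary points [4], with Hölder stability [5]. Fefferman, Ivanov, Lassas, Lu and Narayanan [6, §2.3.3] pose the landmark problem explicitly. On closed manifolds of bounded geometry, they recover all distances to within $O(\epsilon^{1/8})$ from $\epsilon$-accurate distances to an $\epsilon$-net of one ball. This takes order $\epsilon^{-d}$ landmarks. Ilmavirta et al. [7] obtain error $O(\epsilon)$ when every short geodesic extends, as a shortest path, to the measurement set. No finite set has that property if $d\ge2$. Katz and Katz [8] show that a sufficiently fine finite net preserves distances up to a factor arbitrarily close to one. Practical schemes for interpolating the missing rows are given in [9].

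We find the sharp dependence on $n$ and $\epsilon$ together, for every integer smoothness $\beta\ge2$. As in [2], landmarks may lie anywhere in the data; we do not treat the confined landmarks of [6]. In this setting, bounded curvature already allows error $O(\epsilon)$ from order $\epsilon^{-(d-1)/2}$ landmarks, and each further derivative lowers the exponent. The governing quantity is the angular spacing of the landmarks as seen from a point. This is why $d-1$ appears in place of $d$.

Section 2 gives a rule for choosing landmarks and proves the upper bounds. Section 3 constructs conformal perturbations of a flat torus which show that no rule does better, even an adaptive and randomised one.

## 2 Recovering distances from landmark rows

### 2.1 Landmarks and angular resolution

Fix integers $d,\beta\ge2$ and a number $\Delta\ge4\sqrt d$. Let $\mathcal M$ be the class of smooth, closed, connected Riemannian $d$-manifolds with

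$$\operatorname{diam}\le\Delta,\qquad \operatorname{inj}\ge1,\qquad |\mathrm{sec}|\le1,\qquad |\nabla^j\mathrm{Rm}|\le1\quad(1\le j\le\beta-2).$$

Every closed connected Riemannian $d$-manifold belongs to such a class after rescaling. Write $|xy|$ for geodesic distance and $r_a(x)=|ax|$. Constants $c,C,n_0,\epsilon_0,\theta_0$ are positive and depend only on $d,\beta,\Delta$ unless stated otherwise.

Given $\epsilon>0$, put $h=\epsilon^{1/\beta}$. A *data set* is a manifold $M\in\mathcal M$ with points $x_1,\dots,x_N$ such that every point of $M$ is within $h$ of some $x_j$. A *table* for it is any matrix $D$ with $\big|D_{ij}-|x_ix_j|\big|\le\epsilon$. Graph distances with relative error $\lambda$, as in the convergence theorems stated in [2], form a table with $\epsilon=\lambda\Delta$.

A *method* knows $d,\beta,\Delta,\epsilon$. It reads at most $n$ rows of $D$ and estimates every $|x_ix_j|$. The points whose rows it reads are its *landmarks*, and its *error* is the largest absolute error of its estimates.

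We say the landmarks have *resolution* $\theta$ if, for every $x\in M$ and every unit vector $v\in T_xM$, some landmark $a$ satisfies

$$\tfrac1{10}\le|ax|\le\tfrac15,\qquad |\nabla r_a(x)-v|\le\theta .$$

All our bounds are expressed through

$$R(\theta)=\epsilon+(\epsilon\theta)^{\beta/(\beta+1)}.$$

Note that $R(h)=2\epsilon$.

**Theorem 1.** *Let $\epsilon\le\epsilon_0$ and $0<\theta\le\theta_0$. Let $(M,x_j)$ and $(M',x'_j)$ be data sets of the same size, and let $I$ be a set of indices whose points have resolution $\theta$ in both. If $\big||x_ix_j|-|x'_ix'_j|\big|\le2\epsilon$ for all $i\in I$ and all $j$, then*

$$\big||x_jx_l|-|x'_jx'_l|\big|\le C\,R(\theta)\qquad\text{for all }j,l.$$

### 2.2 The shell algorithm

To get good resolution cheaply, we place the landmarks near a bounded number of spheres. The algorithm has a parameter $\sigma\ge h$ and three stages.

1. Choose *hubs* one at a time, reading the row of each. Continue while some data point has tabulated distance more than $1/100$ from all previous hubs, and take that point next.

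2. For each hub $x_i$, form the shell $S_i=\{j:|D_{ij}-3/20|\le2\sigma\}$. Choose landmarks within $S_i$ by the same greedy procedure, with threshold $2\sigma$.

3. Take any data set that agrees to within $\epsilon$ with the rows read, and output its distances.

Step 3 is well defined because the true data set qualifies. We make no claim that it can be carried out efficiently.

We also consider the random landmarks proposed in [2]. Call a data set *$\mu$-even* if every ball of radius $h$ contains at least a fraction $\mu h^d$ of the data.

**Theorem 2.** *Let $\epsilon\le\epsilon_0$ and $n\ge n_0$.*

*(a) For a suitable $\sigma$, the shell algorithm reads at most $n$ rows and has error at most $C\,R(n^{-1/(d-1)})$, for every data set and table.*

*(b) Let $n$ landmarks be drawn independently and uniformly from a $\mu$-even data set. There is an estimator whose error, with probability at least $1-1/n$, is at most $C\,R\big((\log n/n)^{1/(d-1)}\big)$ for every table. Here the estimator, $C$ and $n_0$ may depend on $\mu$.*

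We prove Theorem 1 in §2.3 and §2.4, and Theorem 2 in §2.5.

### 2.3 Common coordinates

We begin with two facts of a standard kind; compare [10] for the first and [11] for the second.

**Lemma 1.** *Let $M\in\mathcal M$ and $a\in M$. The map $\exp_a$ is $2$-bi-Lipschitz on the open ball of radius $1/2$, and its differential at $v$ differs from radial parallel transport by $O(|v|^2)$. For each $s>0$, we have $|\nabla^jr_a|\le C_s$ on $\{s\le r_a\le1/2\}$ for $j\le\beta$.*

*Proof.* The bi-Lipschitz bound follows from Rauch comparison on the unit ball [12].

Use normal coordinates $v$ and a radially parallel orthonormal frame, with coframe $\alpha$ and connection form $\omega$. By Cartan's structure equations, the coefficient arrays $\alpha_t(v)=t\alpha(tv)$ and $\omega_t(v)=t\omega(tv)$ solve the linear system

$$\partial_t\alpha_t=dv+\omega_tv,\qquad \partial_t\omega_t=\mathrm{Rm}_{tv}(v,\alpha_t),\qquad \alpha_0=\omega_0=0 .$$

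Hence $\alpha=dv+O(|v|^2)$. Moreover, $\alpha,\omega$ are bounded in $C^m$ whenever the frame components of $\mathrm{Rm}$ are.

The frame components of any tensor $T$ satisfy $\partial T=\alpha*\nabla T+\omega*T$, where $*$ denotes a bilinear contraction. So for $m\le\beta-2$, a $C^{m-1}$ bound on $\alpha,\omega$ gives a $C^m$ bound on $\mathrm{Rm}$. By induction, $\alpha,\omega$ are bounded in $C^{\beta-2}$. So is $\alpha^{-1}$, using Rauch comparison again.

The field $\nabla r_a$ has frame components $v/|v|$. Solving the same identity for $\nabla T$, and applying it $\beta-1$ times, finishes the proof. ∎

**Lemma 2.** *Let $f$ have bounded $C^\beta$ norm on a Euclidean ball $V$ of fixed radius, and let $\eta$ be small. Suppose $|f|\le C\eta$ on a $C\eta^{1/\beta}$-dense subset of $V$. Then $|f|\le C'\eta$ and $|df|\le C'\eta^{1-1/\beta}$ on the concentric ball $\frac12V$.*

*Proof.* By equivalence of norms, the coefficients of a polynomial of degree less than $\beta$ are controlled by its values on any sufficiently fine net of the unit ball. Take the Taylor polynomial of $f$ at $p\in\frac12V$. On the ball of radius $K\eta^{1/\beta}$ about $p$, it differs from $f$ by $O(K^\beta\eta)$. Choose $K$ a large constant and rescale this ball to unit size. ∎

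Now assume the hypotheses of Theorem 1. For a landmark $a$, write $r'_a$ for the distance function of the corresponding landmark in $M'$. We take $\theta_0$ small, and then $\epsilon_0$ much smaller.

**Nearby data points stay nearby.** In either manifold,

$$\max_a|r_a(y)-r_a(x)|\ge\min\big(|xy|,\tfrac1{10}\big)-\theta_0 .$$

To see this, note that the landmark supplied for $(x,v)$ lies within $\theta_0/2$ of $\bar a=\exp_x(-sv)$ for some $s\in[\frac1{10},\frac15]$. If $|xy|\le\frac12$, let $v$ point towards $y$; then $|\bar ay|-|\bar ax|=|xy|$. Otherwise let $-v$ point towards $y$; then $|\bar ay|-|\bar ax|=|xy|-2s\ge\frac1{10}$. It follows that

$$|x_jx_l|\le\tfrac1{20}\quad\Longrightarrow\quad|x'_jx'_l|\le|x_jx_l|+2\theta_0, \tag{1}$$

and likewise with $M$ and $M'$ exchanged.

**Charts.** Fix corresponding data points $o,o'$. Choose landmarks $a_1,\dots,a_d$ whose gradients at $o$ are within $\theta_0$ of an orthonormal basis $e_1,\dots,e_d$. Put $F=(r_{a_i})$ and $F'=(r'_{a_i})$.

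For a small constant $t$, take a data point within $h$ of $\exp_o(te_l)$. By (1), its counterpart is $\exp_{o'}(v_l)$ with $|v_l|\le2t$. Taylor expansion in both manifolds gives

$$\langle\nabla r'_{a_i}(o'),v_l/t\rangle=\langle e_i,e_l\rangle+O(t+\theta_0/t).$$

So $dF'(o')$, like $dF(o)$, has a bounded inverse.

By Lemma 1, the differentials of $F\circ\exp_o$ and $F'\circ\exp_{o'}$ vary by $O(\rho)$ on a ball of radius $\rho$. Hence $F$ and $F'$ are uniformly bi-Lipschitz charts on $B(o,\rho)$ and $B(o',\rho)$, for a constant $\rho\le1/100$. The images of $B(o,\rho/8)$ and $B(o',\rho/8)$ both contain a ball $U$ of constant radius centred at $F(o)$.

We regard both manifolds locally as $U$. The coordinate vector fields have $\beta-1$ bounded covariant derivatives. Therefore the dual metrics $g^*,g'^*$ are uniformly positive, bounded and Lipschitz on $U$. Also, the bounds of Lemma 1 give $C^\beta$ bounds in these coordinates.

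Let $a$ be any landmark with $\frac1{20}\le|ao|\le\frac14$, and put $\delta_a=r'_a-r_a$ on $U$. If a data point $x_l$ lies in $U$, then $x'_l\in B(o',\rho)$ by (1), and their coordinates differ by $O(\epsilon)$. So $\delta_a=O(\epsilon)$ on an $O(h)$-dense set, and Lemma 2 gives

$$|\delta_a|\le C\epsilon,\qquad|d\delta_a|\le C\epsilon^{1-1/\beta}\qquad\text{on }\tfrac12U. \tag{2}$$

As in [4], we compare the metrics through the eikonal equation. Put $H=g^*-g'^*$. Suppose $r,r'$ have unit gradient for $g,g'$ respectively, and let $\delta=r'-r$. Expanding $g'^*(dr+d\delta,dr+d\delta)=1$ gives

$$H(dr,dr)=2\,d\delta(\nabla r)-2H(dr,d\delta)+g'^*(d\delta,d\delta). \tag{3}$$

At any point of $\frac12U$, take an orthonormal basis $e_i$ and landmarks with gradients near the vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$. The values of a quadratic form in these directions control its norm. So (2) and (3) give

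$$|H|\le C\epsilon^{1-1/\beta}\qquad\text{on }\tfrac12U. \tag{4}$$

**Matching points.** Fix one such chart for each data point. Say that $p\in M$ and $p'\in M'$ *match* if, in some chart, they have the same coordinates and these lie in $\frac12U$. Every point of either manifold has a match, and $x'_j$ is within $C\epsilon$ of a match of $x_j$.

Two matches of the same point are within $C\epsilon$ of each other. Indeed, suppose $p$ matches $p'$ and $p''$ in the charts at $o_1$ and $o_2$. Then $|o_1o_2|\le\rho/4$, so (1) puts both $p'$ and $p''$ in $B(o'_1,\rho)$. Apply (2), in the second chart, to the landmarks that define the first. It shows that the coordinates of $p'$ and $p''$ in the first chart differ by $O(\epsilon)$. The same argument applies to a point of $M'$.

Define

$$E=\epsilon+\sup\big||p'q'|-|pq|\big|,\qquad G=E^{1-1/\beta},$$

where the supremum is over all matches $(p,p')$ and $(q,q')$. It suffices to prove $E\le CR(\theta)$.

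Cut a shortest path in either manifold into boundedly many pieces, each inside some $\frac12U$, and use (4). This gives the preliminary bound $E\le C\sqrt\epsilon$. In particular, $E$ is as small as we please. All the properties of charts and matches used below are symmetric in $M$ and $M'$.

### 2.4 Virtual landmarks

A landmark on the extension of the geodesic from $x$ to $y$ would measure $|xy|$ directly. Usually there is none. We will express the eikonal equation of this missing landmark as a combination of the equations of real landmarks in almost the same direction. The next lemma shows that the coefficients stay bounded as those directions merge.

**Lemma 3.** *Let $m=d(d+1)/2$ and let $\ell$ be a sufficiently small constant. For any unit-speed geodesic $\gamma:[0,L]\to M$ with $L\le3\ell$, there are landmarks $a_1,\dots,a_m$ at distances in $[\frac1{10},\frac15]$ from $\gamma(0)$, and functions $c_i(t)$, such that $X_i(t)=\nabla r_{a_i}(\gamma(t))$ satisfy*

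$$\dot\gamma\otimes\dot\gamma=\sum_{i=1}^mc_i\,X_i\otimes X_i,\qquad|X_i-\dot\gamma|\le C\theta,\qquad|c_i|+|\dot c_i|\le C .$$

*Proof.* Use a parallel orthonormal frame in which $\dot\gamma=e=(1,0)\in\mathbf R\times\mathbf R^{d-1}$. No nonzero quadratic form vanishes on all vectors $(1,z)$. So we can fix vectors $(1,z_1),\dots,(1,z_m)$ whose tensor squares are a basis of the symmetric matrices. Fix $\eta>0$ such that this persists, with a uniformly bounded dual basis, when each vector moves by at most $3\eta$.

Put $\vartheta=\theta/\eta$ and $\Lambda=\operatorname{diag}(1,\vartheta^{-1},\dots,\vartheta^{-1})$. Choose $a_i$ so that $X_i(0)$ is within $\theta$ of $\big(\sqrt{1-\vartheta^2|z_i|^2},\vartheta z_i\big)$. For $\theta_0$ small, $\Lambda X_i(0)$ is within $2\eta$ of $(1,z_i)$.

The Hessian of a distance function annihilates its gradient, so

$$\dot X_i=\nabla^2r_{a_i}(e)=\nabla^2r_{a_i}(e-X_i).$$

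Lemma 1 and Gronwall's inequality give $|X_i-e|+|\dot X_i|\le C\vartheta$. Thus $|\Lambda\dot X_i|\le C$, and $\Lambda X_i(t)$ stays within $3\eta$ of $(1,z_i)$ if $\ell$ is small.

We can therefore write $e\otimes e=\sum c_i\,\Lambda X_i\otimes\Lambda X_i$ with $c_i$ and $\dot c_i$ bounded. Apply $\Lambda^{-1}$ to both factors and use $\Lambda e=e$. ∎

Fix $\ell$ so small that, in every chart, the balls of radius $10\ell$ about $o$ and $o'$ lie in $\frac14U$.

**Lemma 4.** *Let $0<w\le E^{1/\beta}$. If $x,y$ match $x',y'$ and $\ell/2\le|xy|\le3\ell$, then $|x'y'|\le|xy|+CW$, where*

$$W=\epsilon+\frac{\epsilon\theta}{w}+w^\beta+(w+\sqrt\epsilon)\,G+E^{4/3}.$$

*Proof.* Work in the chart of a data point within $h$ of $x$. At a cost of $C\epsilon$, we may assume that $x',y'$ have the same coordinates as $x,y$.

Let $\gamma:[0,L]\to M$ be the unit-speed shortest path from $x$ to $y$. Let $v'$ be the initial direction of the shortest path from $x'$ to $y'$. Introduce the virtual landmarks

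$$b=\exp_x(-\dot\gamma(0)/10),\qquad b'=\exp_{x'}(-v'/10),$$

and put $\delta_0=r_{b'}-r_b$. This function has bounded $C^\beta$ norm on $U$, and

$$\delta_0(y)-\delta_0(x)=|x'y'|-|xy|. \tag{5}$$

*Step 1: $|d\delta_0|\le CG$ on $\frac14U$.* Let $b''$ match $b$. By the definition of $E$, we have $|r_{b''}-r_b|\le E$ on $\frac12U$. So $d(r_{b''}-r_b)=O(G)$ on $\frac14U$, by Lemma 2. The same argument on a ball of radius $c\ell$ about $x$ gives $d(r_{y'}-r_y)=O(G)$ at $x$.

Since $dr_b+dr_y=0$ at $x$, we obtain $|\nabla r_{b''}(x')-v'|\le CG$. Also $\big||x'b''|-\frac1{10}\big|\le E\le G$. Hence $|b'b''|\le CG$. By Lemma 1, the vector $\nabla r_a(p)=-\exp_p^{-1}(a)/|ap|$ is Lipschitz in $a$ at these distances. So $d(r_{b'}-r_{b''})=O(G)$, which proves the claim.

*Step 2: eliminating the metric.* Take $a_i,c_i,X_i$ from Lemma 3, and write $\delta_i=\delta_{a_i}$. Put $X_0(t)=\dot\gamma(t)=\nabla r_b(\gamma(t))$. Let $\xi_i(t)$ be the covector dual to $X_i(t)$ at $\gamma(t)$.

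Let $p$ be within coordinate distance $w$ of $\gamma(t)$; then $p\in\frac14U$. Apply (3) at $p$, and replace $dr$ and $\nabla r$ by their values at $\gamma(t)$, which differ by $O(w)$. Since $\epsilon^{1-1/\beta}\le\min(G,\sqrt\epsilon)$, the bounds (2), (4) and Step 1 give

$$H_p(\xi_i,\xi_i)=2\,(d\delta_i)_p(X_i)+Q_i(p)+O\big((w+\sqrt\epsilon)G\big),\qquad 0\le i\le m,$$

where $Q_i=g'^*(d\delta_i,d\delta_i)\ge0$. For $i\ge1$, the term $Q_i$ can be absorbed in the error.

Now $\xi_0\otimes\xi_0=\sum c_i\,\xi_i\otimes\xi_i$, so the terms in $H_p$ cancel:

$$(d\delta_0)_p(\dot\gamma)=\sum_{i=1}^mc_i\,(d\delta_i)_p(X_i)-\tfrac12Q_0(p)+O\big((w+\sqrt\epsilon)G\big). \tag{6}$$

Here $\dot\gamma$, $c_i$ and $X_i$ depend on $t$ but not on $p$.

*Step 3: averaging.* Fix a smooth kernel $\phi$ supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,\beta-1$. When $\beta=2$, take $\phi\ge0$. Let $\bar\delta_i$ be the convolution of $\delta_i$ with $w^{-d}\phi(\cdot/w)$. Along $\gamma$, Taylor's theorem and (2) give

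$$|\bar\delta_0-\delta_0|\le Cw^\beta,\qquad|\bar\delta_i|\le C\epsilon,\qquad|d\bar\delta_i|\le C\epsilon/w\quad(i\ge1).$$

Average (6) over $p$ against this kernel. If $\beta=2$, the term $-\frac12Q_0$ contributes a nonpositive amount. If $\beta\ge3$, it contributes at most $CG^2\le CE^{4/3}$. After averaging, replace each $X_i$ by $\dot\gamma$, at a cost of $C\theta\epsilon/w$. We obtain

$$\frac{d}{dt}\bar\delta_0(\gamma(t))\le\sum_{i=1}^mc_i(t)\,\frac{d}{dt}\bar\delta_i(\gamma(t))+CW.$$

Integrate over $[0,L]$. Integration by parts shows that the sum contributes $O(\epsilon)$, because $c_i$ and $\dot c_i$ are bounded. Replacing $\bar\delta_0$ by $\delta_0$ at the endpoints costs $Cw^\beta$, and (5) completes the proof. ∎

*Proof of Theorem 1.* We may assume $E\le\ell/2$. Lemma 4 also holds with $M$ and $M'$ exchanged. So $\big||x'y'|-|xy|\big|\le CW$ whenever either distance lies in $[\ell,2\ell]$.

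Now take arbitrary matches $(x,x')$ and $(y,y')$.

- If $|xy|\ge\ell/2$, cut a shortest path into boundedly many pieces with lengths in $[\ell/2,\ell]$, and match their endpoints. Lemma 4 gives $|x'y'|\le|xy|+CW$.
- If $|xy|<\ell/2$, then $|x'y'|<\ell$. Extend the geodesic from $y'$ through $x'$ by length $\ell$ to a point $z'$, and let $z$ match $z'$. Then $|x'y'|=|z'y'|-|z'x'|\le|zy|-|zx|+CW\le|xy|+CW$.

By symmetry, $E\le C_1W$ for a constant $C_1\ge1$.

Choose $w=\kappa E^{1/\beta}$ with $\kappa=1/(8C_1)$. For $\epsilon_0$ small,

$$w^\beta+wG\le2\kappa E,\qquad\sqrt\epsilon\,G\le\sqrt{\epsilon E}\le\kappa E+\epsilon/\kappa,\qquad E^{4/3}\le\kappa E .$$

Absorbing these multiples of $E$ on the left gives $E\le C(\epsilon+\epsilon\theta E^{-1/\beta})$. Hence either $E\le2C\epsilon$ or $E^{1+1/\beta}\le2C\epsilon\theta$. In both cases $E\le C'R(\theta)$. ∎

### 2.5 Counting landmarks

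*Proof of Theorem 2(a).* The hubs are $(1/100-\epsilon)$-separated, so volume comparison bounds their number. Every point of $M$ is within $1/80$ of a hub.

The landmarks chosen in one shell are $\sigma$-separated, and every point of that shell is within $3\sigma$ of one of them. Their disjoint balls of radius $\sigma/2$ lie in an annulus of volume $O(\sigma)$. So at most $C\sigma^{1-d}$ rows are read in all.

Given $(x,v)$, choose a hub within $1/80$ of $x$. The geodesic $\exp_x(-sv)$ is at distance exactly $3/20$ from this hub for some $s$ with $|s-3/20|\le1/80$. A data point within $h$ of the crossing belongs to the shell, so some landmark lies within $4\sigma$ of it. By Lemma 1, the landmarks have resolution $C\sigma$, provided $\sigma$ is small.

This argument used only the rows that were read. It therefore applies to the data set chosen in Step 3 as well. Take $\sigma=\max(h,Kn^{-1/(d-1)})$ with $K$ a large constant. Now apply Theorem 1 and use $R(h)=2\epsilon$. ∎

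*Proof of Theorem 2(b).* Put $\sigma=\max\big(h,(K\log n/n)^{1/(d-1)}\big)$. Take a $\sigma$-net of points $x$, and at each one a $\sigma$-net of unit vectors $v$. This gives at most $C\sigma^{1-2d}\le Cn^3$ pairs.

For each pair, the $\sigma$-neighbourhood of $\{\exp_x(-sv):0.13\le s\le0.17\}$ has volume at least $c\sigma^{d-1}$. So its $2\sigma$-neighbourhood contains at least $c\sigma^{d-1}h^{-d}$ disjoint balls of radius $h$. It therefore contains at least a fraction $c\mu\sigma^{d-1}$ of the data.

The probability that any of these neighbourhoods has no landmark is at most $Cn^3e^{-c\mu K\log n}$, which is at most $1/n$ for large $K$. If all contain landmarks, Lemma 1 gives resolution $C\sigma$ at the net points, and its Hessian bound extends this to every point.

Output the distances of any data set that agrees with the rows to within $\epsilon$ and in which the landmarks have this resolution. If there is none, output zeros. Theorem 1 gives the bound. ∎

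## 3 Curvature that landmarks cannot see

Both parts of Theorem 2 are sharp.

**Theorem 3.** *Let $\epsilon\le\epsilon_0$ and $n\ge n_0$.*

*(a) For every method reading at most $n$ rows, possibly adaptively and at random, there are a data set and a table on which its error is at least $c\,R(n^{-1/(d-1)})$ with probability at least $1/4$.*

*(b) Let the $n$ landmarks be drawn independently and uniformly from the data. For every estimator there are a $\mu$-even data set, with $\mu=\mu(d)>0$, and a choice of table depending on the landmarks, for which its error is at least $c\,R\big((\log n/n)^{1/(d-1)}\big)$ with probability at least $1/4$.*

*In both cases the manifold is conformal to a flat torus.*

### 3.1 The slow tube

We lengthen the metric slightly inside a thin tube. A path along the axis pays the extra cost over its whole length. A path from a landmark away from the tube pays only while crossing it.

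Take the torus $\mathbf R^d/(4\mathbf Z)^d$, with coordinates $(t,z)\in\mathbf R\times\mathbf R^{d-1}$. The data points form the cubic grid of spacing $1/\lceil\sqrt d/h\rceil$, which is $h/2$-dense in the flat metric.

Let $h\le\tau\le1/6$. Choose points $z_1,\dots,z_k$ of the transverse grid, at mutual distances at least $5\tau$, with $k\ge(2\tau)^{1-d}$. Rounding a grid of spacing $6\tau$ achieves this. The tubes $T_J=\{|z-z_J|<2\tau\}$ are disjoint.

Fix a smooth function $\chi:\mathbf R^{d-1}\to[0,1]$, supported in the unit ball and equal to $1$ for $|z|\le1/2$. For a small constant $\kappa$, put

$$w=(\epsilon\tau)^{1/(\beta+1)},\qquad A=\kappa w^\beta .$$

Since $\tau\ge h$, we have $w\le\tau$ and $A\ge\kappa R(\tau)/2$. For $s\in\{0,1\}^k$, define

$$g_s=\Big(1+A\sum_Js_J\,\chi\big((z-z_J)/w\big)\Big)^2\,(dt^2+|dz|^2).$$

These metrics belong to $\mathcal M$ when $\kappa$ is small. The conformal factor is within $C\kappa$ of $1$ in $C^\beta$, which gives the curvature and diameter bounds.

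For the injectivity radius we use Klingenberg's lemma [12]: if $\mathrm{sec}\le1$, then $\operatorname{inj}$ is at least the smaller of $\pi$ and half the length of the shortest closed geodesic. A noncontractible closed geodesic has length at least $4$. A contractible one lifts to a closed curve in $\mathbf R^d$ with Euclidean curvature at most $C\kappa$. Its total curvature is at least $2\pi$ by Fenchel's theorem, so its length is also at least $4$.

The grid is $h$-dense in each $g_s$ and has $O(h^{-d})$ points. So each $g_s$ gives a $\mu(d)$-even data set.

**Lemma 5.** *Suppose $s_J=0$, and obtain $s'$ by changing this entry to $1$.*

*(i) If $a\notin T_J$, then $0\le|ax|_{s'}-|ax|_s\le\epsilon$ for every $x$.*

*(ii) The data points $p=(0,z_J)$ and $q=(1,z_J)$ satisfy $|pq|_s=1$ and $|pq|_{s'}\ge1+A$.*

*Proof.* (i) The first inequality holds because $g_{s'}\ge g_s$.

The metric $g_s$ is flat on $T_J$. So each visit to $T_J$ by a $g_s$-shortest path from $a$ is a straight segment starting on $\partial T_J$. Along it, $z$ moves with constant velocity. It travels at least $\tau$ before reaching the inner tube $\{|z-z_J|\le w\}$, and at most $2w$ inside that tube.

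Thus at most a fraction $2w/\tau$ of the path lies in the inner tube. Passing to $g_{s'}$ lengthens it by at most $(2Aw/\tau)|ax|_s=2\kappa\epsilon|ax|_s$. This is at most $\epsilon$ if $\kappa\le1/(2\Delta)$.

(ii) The axis has $g_s$-length $1$ between $p$ and $q$, and both metrics dominate the flat one. A path from $p$ to $q$ that stays in $\{|z-z_J|\le w/2\}$ has $g_{s'}$-length at least $1+A$. Any other path has flat length at least $\sqrt{1+w^2}\ge1+w^2/3$. This is at least $1+A$ if $\kappa\le1/3$, since $\beta\ge2$. ∎

### 3.2 The lower bounds

*Proof of Theorem 3.* In each part we choose $\tau$ of the required order and prove a lower bound $cR(\tau)$.

If $\tau<h$, then $R(\tau)\le2\epsilon$. The flat torus and its dilation by $1+\epsilon/\Delta$ share a table, while one of their distances differs by $\epsilon/\Delta$. This proves both parts in that case. So assume $\tau\ge h$.

(a) Take $\tau=\frac12(2n)^{-1/(d-1)}$, so that $k\ge2n$. Run the method on the flat torus with its exact table. It places landmarks in at most $n$ tubes. Hence some fixed tube $T_J$ receives no landmark with probability at least $1/2$.

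Now switch on the perturbation in $T_J$ alone. Report the flat distance whenever at least one endpoint is outside $T_J$, and the true distance otherwise. This is a valid table by Lemma 5(i).

Use the same random choices in both runs. Whenever the first run avoids $T_J$, the two runs give the same output. By Lemma 5(ii), one of them then has error at least $A/2$. So on one of the two inputs, that error occurs with probability at least $1/4$.

(b) Take $\tau=(c_1\log n/n)^{1/(d-1)}$. Choose $c_1$ so small that each tube contains at most a fraction $\log n/(4n)$ of the data. Each tube is then free of landmarks with probability at least $n^{-1/2}$.

These events are pairwise negatively correlated, since $1-u-v\le(1-u)(1-v)$. Their expected number is at least $kn^{-1/2}$, which tends to infinity. By Chebyshev's inequality, some tube is free with probability at least $1/2$ when $n\ge n_0$.

Draw $s$ uniformly from $\{0,1\}^k$, independently of the landmarks. If there is a free tube, let $T_J$ be the first. In the landmark rows, report the distances obtained after resetting $s_J$ to $0$. Lemma 5(i) permits this.

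Given the landmarks and the other entries of $s$, the bit $s_J$ is uniform and does not affect the output. By Lemma 5(ii), the error is at least $A/2$ with conditional probability at least $1/2$. Averaging shows that some fixed $s$ has the required property. ∎

The construction also shows that regular spacing can be a poor choice. A cubic array of $n$ landmarks on the torus leaves a free tube of radius $cn^{-1/d}$. By Lemma 5, its worst-case error is at least $cR(n^{-1/d})$. For small $\epsilon$, this is worse than random selection by a power of $n$.

## 4 Conclusion

On closed manifolds in $\mathcal M$, with $\epsilon^{1/\beta}$-dense data and worst-case errors of size $\epsilon$, the best accuracy obtainable from $n\ge n_0$ landmark rows has order $R(n^{-1/(d-1)})$. Setting this equal to a large constant multiple of $\epsilon$ shows that

$$n\asymp\epsilon^{-(d-1)/\beta}$$

landmarks are necessary and sufficient to match the full table up to a constant factor. For the smallest admissible data sets, which have $N\asymp\epsilon^{-d/\beta}$ points, this is $n\asymp N^{1-1/d}$ at every level of smoothness.

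The bounded number of landmarks used in [2] therefore cannot retain full accuracy once curvature is allowed, even when the rows that are read look exactly flat. A polynomial saving in rows does survive, and random selection from evenly spread data comes within a logarithmic factor of the best possible count. We leave open an efficient implementation of the reconstruction step, and the extension to manifolds with boundary.
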